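# The Price of Area-Optimal Control in Heterogeneous Multi-Agent Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the area-optimal strategy of Mammadov and Ranasinghe, each of several faster pursuers steers toward the centroid of its share of the boundary of the evader's safe-reachable set. We determine how much capture time this strategy can waste, for simple motion and point capture in obstacle-free $\mathbb R^n$. Let $1>\alpha_1\ge\dots\ge\alpha_N$ be the evader-to-pursuer speed ratios. The worst ratio between the strategy's capture time and the optimal capture time from the same state is

$$\prod_{i=2}^{\min(N,n)}(1-\alpha_i^2)^{-1/(2n)},$$

up to factors depending only on $n$. In the plane this is $(1-\alpha_2^2)^{-1/4}$, and adding a second pursuer can delay capture by a factor of this order. The lower bound comes from an evader that stretches its safe set while losing almost none of its area. We also show that the loss is avoidable. In the plane, descending the perimeter with sufficiently frequent heading updates captures within a factor arbitrarily close to $\pi$ of the optimal time.

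## Introduction

A team of pursuers needs a common objective, and minimum capture time is hard to optimize directly. A popular substitute is the size of the evader's safe-reachable set, the set of points that it can reach first. Mammadov and Ranasinghe (2025) computed the gradient of this set's area for faster pursuers with heterogeneous speeds. Steepest descent sends each pursuer toward the centroid of its own boundary arc. We call this rule the *centroid law*.

The law is optimal for the instantaneous rate of change of the area, an objective that its authors distinguish from capture time. This leaves open how much capture time could be saved by replacing it. With a single pursuer nothing can be saved, because the law is then pure pursuit. With a team, the saving is unbounded as the two slowest pursuers approach the evader's speed.

> Our main contribution is a lower bound on the worst-case ratio between the capture time of the centroid law and the optimal capture time. For point capture by faster pursuers in free space, it is tight for every team size, speed vector and dimension, up to factors depending only on the dimension.

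For equal pursuer speeds the ratio has order $(1-\alpha^2)^{-1/4}$ in the plane. In three dimensions, where volume replaces area, it has order $(1-\alpha^2)^{-1/6}$ for two pursuers and $(1-\alpha^2)^{-1/3}$ for three or more.

The planar example works as follows. One pursuer starts close to the evader and would capture it in unit time if left alone. A second pursuer cuts the first one's Apollonius disc roughly in half, which turns the first pursuer away from the evader. The evader then almost copies the first pursuer's velocity. A small sideways difference deforms the half-disc into a long, thin lens of nearly the same area. The area registers almost no change, while the evader gains a long escape route.

## Related Work

Three lines of research bear on this result: i) area-based pursuit, ii) comparisons of capture times, and iii) confinement of the evader.

Minimizing the area of the evader's Voronoi cell was developed for equal speeds by Huang et al. (2011) and Zhou et al. (2016), and extended by Pierson, Wang, and Schwager (2017) and Shah and Schwager (2019). The closest work is Mammadov and Ranasinghe (2025). The planar centroid law for faster pursuers and its gradient formula are theirs. They support capture by simulation and give no bound on its duration.

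Von Moll et al. (2019) study minimum capture time for faster pursuers and obtain open-loop saddle points. For three pursuers as fast as the evader, Casini and Garulli (2020) prove that a decentralized strategy is within a tight factor of two of optimal. Their strategy is parallel pursuit (Pshenichnyi 1976; Petrosyan 1993), which observes the evader's velocity. We use parallel pursuit as a comparison control in Lemma 1. We know of no earlier lower bound on the corresponding ratio for the centroid law.

Dorothy et al. (2021) confine the evader to any neighborhood of its initial safe set by position feedback. They also show that pure pursuit and a natural target-guarding rule can let it leave that set. Ivanov and Koshkin (2026) prove that a sampled form of Isaacs' geometric method is optimal for guarding convex targets with positive capture radii, and note that it does not confine the evader either. In our example the evader can leave its initial safe set by an unbounded multiple of that set's diameter.

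## Problem Formulation

An evader $e$ and pursuers $p_1,\dots,p_N$ move in $\mathbb R^n$, $n\ge2$, according to

$$\dot e=v,\qquad \dot p_i=V_iu_i,\qquad |v|,|u_i|\le1,\qquad 1<V_1\le\dots\le V_N .$$

Controls are measurable, and capture means $p_i=e$ for some $i$. Write

$$\alpha_i=1/V_i,\quad \varepsilon_i=1-\alpha_i^2,\quad \sigma_i=\sqrt{V_i^2-1},\quad z_i=e-p_i,\quad d_i=|z_i| .$$

We describe all sets in coordinates centered at the evader. The Apollonius ball of pursuer $i$ is

$$B_i=\{q: V_i|q|\le|q+z_i|\}=\{q:\ |q|^2-2q\cdot c_i\le\sigma_i^2|c_i|^2\}. \tag{1}$$

It has center $c_i=z_i/\sigma_i^2$, radius $r_i=V_i|c_i|$ and outer normal $\mathbf n_i(q)=(q-c_i)/r_i$. It contains the ball of radius $d_i/(V_i+1)$ about the origin.

The *safe-reachable set* is $S=\bigcap_iB_i$. Let $A$ be its volume and let $\rho=\max_{q\in S}|q|$. The *face* of pursuer $i$ is $F_i=S\cap\partial B_i$, which need not be connected, and $L_i$ is its $(n-1)$-dimensional measure. The pursuer is *active* if $L_i>0$. In that case $C_i$ denotes the centroid of $F_i$, and the centroid law is

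$$u_i=\frac{C_i+z_i}{|C_i+z_i|}. \tag{2}$$

The denominator is nonzero because $-z_i\notin B_i$. Inactive pursuers may move arbitrarily. None of our estimates depends on what they do.

Fix an initial state. Let $T_A$ be the supremum of the durations of capture-free plays in which active pursuers obey (2) at almost every time. Let $T^*$ be the infimum of the capture times that non-anticipative pursuit strategies can guarantee. We use only

$$\rho\le T^*\le\min_i\frac{d_i}{V_i-1}. \tag{3}$$

For the first inequality the evader runs straight toward the farthest point of $S$. For the second the pursuers use pure pursuit, $u_i=z_i/d_i$.

Our goal is to compare the supremum of $T_A/T^*$ over initial states with

$$\Lambda=\prod_{i=2}^{\min(N,n)}\varepsilon_i^{-1/(2n)} .$$

Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $n$.

## Area-Based Estimates

This section collects the tools for the construction. They also give the upper bound that the construction will match.

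The support function of $B_i$ in a unit direction $\omega$ is

$$h_i(\omega,z_i)=\frac{\omega\cdot z_i+V_i|z_i|}{\sigma_i^2}.$$

Given a state $z$ and finite measures $\mu_i$ on the spheres $\partial B_i$, freeze the measures and the normals and define, for other states $z'$,

$$M(z')=\sum_i\int h_i(\mathbf n_i(q),z_i')\,d\mu_i(q).$$

**Lemma 1 (Barycenter Descent).** *The gradient of $M$ with respect to $z_i'$ at $z$ is*

$$g_i=\frac1{V_id_i}\int(q+z_i)\,d\mu_i .$$

*If each pursuer with $\mu_i\ne0$ heads at full speed toward the barycenter of $\mu_i$, then for every $|v|\le1$,*

$$\sum_ig_i\cdot(v-V_iu_i)\le-\min_{|\omega|=1}\sum_i\int(\mathbf n_i\cdot\omega)_+\,d\mu_i .$$

**Lemma 2 (Rate of Change).** *At almost every time of a capture-free play,*

$$\dot A=\sum_{i\text{ active}}\frac{L_i}{V_id_i}(C_i+z_i)\cdot\dot z_i, \tag{4}$$

*where coinciding balls are counted once. Under the centroid law, $\dot A\le-A/(2\rho)$.*

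In the plane, (4) is the integral gradient formula of Mammadov and Ranasinghe, written in relative coordinates.

**Lemma 3 (Shape of the Safe Set).** *At every state, $A\gtrsim(\rho/\Lambda)^n$. If the balls are distinct, then for every $o\in S$,*

$$\sum_iL_i\,(r_i-|o-c_i|)\le nA,\qquad \sum_i\frac{L_i}{r_i}\le\frac{8nA}{\rho^2}, \tag{5}$$

*and, in operator norm,*

$$\Big\|\sum_{i\text{ active}}\frac{L_i}{r_i}(C_i-o)(c_i-o)^{\top}\Big\|\le(32n+1)A. \tag{6}$$

The three lemmas are proved in the Technical Appendix. Under the centroid law they give

$$-\frac d{dt}A^{1/n}\ge\frac{A^{1/n}}{2n\rho}\gtrsim\frac1\Lambda .$$

Since $A(0)^{1/n}\lesssim\rho(0)\le T^*$, every initial state satisfies

$$T_A\lesssim\Lambda T^*. \tag{7}$$

A long, thin initial safe set cannot show that (7) is tight, because by (3) it makes every strategy slow. The evader must start from a round set and make it thin while the pursuers are shrinking its volume as fast as they can.

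## Analytical Construction of the Lower Bound

### The Initial State

Let $J$ be the set of indices $j$ with $2\le j\le\min(N,n)$ and $\sigma_j\le1$, and put

$$R=\Big(\prod_{j\in J}\sigma_j\Big)^{-1/n},\qquad H_j=\sigma_jR .$$

Since $\frac12\min(1,\sigma_i^2)\le\varepsilon_i\le\min(1,\sigma_i^2)$, we have $R\le\Lambda\le\sqrt2R$.

We will choose a small $\eta$, then a small $\theta$, then a large $R_0\ge2/\eta$, all depending only on $n$. Until the proof of Theorem 6, assume $R\ge R_0$. Then $J=\{2,\dots,k\}$ for some $2\le k\le n$, and $\sigma_1\le\sigma_2\le1/R$.

Let $b_1,\dots,b_n$ be an orthonormal basis. The initial state is

$$z_1=\sigma_1^2b_1,\qquad z_j=H_jb_j\quad(j\in J). \tag{8}$$

Each pursuer $i>k$ starts at distance $2(V_i+1)R$. Up to time $R$, its ball contains the ball of radius $R$ about the evader. We will show that $B_1\cap\dots\cap B_k$ stays within distance $R/2$ of the evader. These pursuers therefore remain inactive and do not capture, and we ignore them. From now on the indices $j,l$ range over $J$.

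### Geometry of the Stretched Set

At time $t\ge0$ define

$$\nu_j=\frac{z_j}{H_j},\qquad Y_j=\frac t{\sigma_j},\qquad x=c_1+\sum_jY_j\nu_j,$$

$$X=|x|,\qquad \phi_j=\frac X{X+Y_j},\qquad w_j=\phi_jX .$$

Up to constants, $X$ will be the length of $S$ and $w_j$ its width in direction $\nu_j$. Call $(t,z)$ *regular* if

$$x\cdot\nu_j=0,\qquad|\nu_j-b_j|\le\eta,\qquad Rt\le\eta X^2,\qquad0<X\le\eta R. \tag{9}$$

The state (8) is regular at $t=0$, with $X=1$. Regularity implies

$$t\le\eta^2X,\qquad H_jY_j=Rt\le\eta X^2,\qquad\sigma_j\le2\phi_j,\qquad\sigma_1|c_1|\le\sigma_1X+2nt=O(\eta X). \tag{10}$$

The third inequality follows from $\phi_j=\sigma_j/(\sigma_j+t/X)$.

**Proposition 4 (Regular States).** *If $\eta$ is small enough, the following hold at every regular state.*

1. *$x\in S$, $\ X\le\rho\le3X$, and $A\asymp X^n\prod_j\phi_j$.*
2. *Pursuer 1 is active, $|C_1+z_1|\asymp X$, and its heading (2) satisfies $u_1\cdot x\ge2X/3$.*
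3. *$L_j\lesssim A/w_j$. If $H_j\le\eta X$, then pursuer $j$ is active and $L_j\gtrsim A/w_j$.*
4. *If the active pursuers obey (2), then $|\dot p_1-\dot p_j|\lesssim\phi_j$.*

Part 4 is the key estimate. The thinner $S$ is in direction $\nu_j$, the more closely pursuer $j$ matches the velocity of pursuer 1. This holds in every coordinate, including those in which $S$ is wide.

*Proof.* Let $W=\operatorname{span}\{\nu_j\}$ and let $P$ be the orthogonal projection onto $W^\perp$. The coordinates $q\mapsto(Pq,(q\cdot\nu_j)_j)$ distort lengths by a factor $1+O(\eta)$. By (1), the balls are

$$B_1:\quad|q-x|^2+2\sum_jY_j\,q\cdot\nu_j\le X^2+\sigma_1^2|c_1|^2, \tag{11}$$

$$B_j:\quad2\,q\cdot\nu_j\ge H_j\big(|q|^2/R^2-|\nu_j|^2\big). \tag{12}$$

Thus $q\cdot\nu_j>-H_j$ on $B_j$. Conversely, a point with $q\cdot\nu_j\ge0$ and $|q|\le R/2$ is interior to $B_j$.

**Part 1.** For $q\in S$ we have $|q\cdot\nu_j|\le q\cdot\nu_j+2H_j$. Hence (10) and (11) give

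$$|q-x|^2+2\sum_jY_j|q\cdot\nu_j|\le(1+O(\eta))X^2. \tag{13}$$

In particular $|q|\le3X\le R/2$. Since $q\cdot\nu_j=(q-x)\cdot\nu_j$, we also get $(X+Y_j)|q\cdot\nu_j|\le3X^2$, that is, $|q\cdot\nu_j|\le3w_j$.

On the other hand, (11) and (12) show that $S$ contains

$$Q=\{q:\ |Pq-x|\le X/2,\ \ 0\le q\cdot\nu_j\le w_j/(8n)\text{ for all }j\}.$$

Indeed, the left side of (11) is at most $0.6X^2$ on $Q$. The inner and outer bounds both have volume of order $X^{n-k+1}\prod_jw_j$, and $x\in Q$.

**Part 2.** The ray from the origin through $x$ leaves $S$ at a point interior to every $B_j$. So $F_1$ contains an open piece of $\partial B_1$.

Reflection in the affine hull of $c_1,\dots,c_k$ preserves every ball, so $C_1$ lies in that hull. Write $C_1=\lambda c_1+\sum_j\lambda_jc_j$ with $\lambda+\sum_j\lambda_j=1$. Then

$$C_1=\lambda x+\sum_j\Big(\lambda_j-\frac{\lambda t}R\Big)\frac R{\sigma_j}\nu_j .$$

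From $|C_1|\le3X\le3\eta R$ we obtain $|\lambda|\le3$, then $\lambda_j=O(\eta)$, and so $\lambda=1+O(\eta)$. By (13), the component of $C_1$ in $W$ has length at most $(1+O(\eta))X$. By (10), $|z_1|=O(\eta\sigma_1X)$. Therefore $|C_1+z_1|\asymp X$ and

$$u_1\cdot x/X\ge1/\sqrt2-O(\eta)\ge2/3 .$$

**Part 3.** The ball of radius $w_j/(32n)$ about the center of $Q$ lies in $B_j$. Taking this center as $o$ in (5) gives $L_j\lesssim A/w_j$.

Now suppose $H_j\le\eta X$. Start from any $q\in Q$ with $q\cdot\nu_j=0$, and decrease that coordinate to $-H_j$ with the other coordinates fixed. The left side of (11) increases by at most $O(\eta X^2)$. The segment therefore stays in $B_1$, and it also stays in every $B_l$ with $l\ne j$. It leaves $B_j$, so it meets $F_j$.

Deleting the $j$th coordinate thus maps $F_j$ onto a set of $(n-1)$-dimensional measure $\gtrsim A/w_j$. This map is 2-Lipschitz, so $L_j\gtrsim A/w_j$.

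**Part 4.** If $Y_j<X$, then $\phi_j>1/2$, and the claim holds because both speeds are at most $\sqrt2$.

Suppose $Y_j\ge X$. By (10), $H_j\le\eta X^2/Y_j\le\min(\eta X,2\eta w_j)$, so Part 3 applies. Use (6) with $o=C_1$, which removes the term $i=1$. Since $|c_l|\ge R/2$,

$$\frac{V_l(c_l-C_1)}{r_l}=\frac{c_l-C_1}{|c_l|}=b_l+O(\eta).$$

Some vector of norm at most 2 has inner product 1 with the $j$th of these vectors and 0 with the others. Applying the matrix in (6) to it gives $L_j|C_j-C_1|\lesssim A$. Hence $|C_j-C_1|\lesssim w_j$.

We also have $|z_j|\lesssim w_j$ and $|z_1|\lesssim\sigma_jX\lesssim w_j$. So $C_j+z_j$ differs by $O(w_j)$ from $C_1+z_1$, whose length is of order $X$. It follows that $|u_j-u_1|\lesssim\phi_j$. Finally, $|V_j-V_1|\le\sigma_j^2\le2\phi_j$. ∎

### The Evader's Strategy

The evader copies pursuer 1 up to a small correction. It plays $v=\dot p_1+\xi$, where $\xi\in\operatorname{span}\{z_1,\dots,z_k\}$ solves the $k$ linear equations

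$$\frac d{dt}(x\cdot\nu_j)=0\quad(j\in J),\qquad u_1\cdot\xi=-\Gamma\sigma_1^2. \tag{14}$$

The first $k-1$ equations stretch the safe set. The last one keeps the evader within its speed limit. The equations involve the pursuers' current velocities, which for active pursuers are determined by the positions.

**Lemma 5 (Cost of Stretching).** *There is a constant $\Gamma=\Gamma(n)$ with the following property for small $\eta$ and large $R_0$. At every regular state, if the active pursuers obey (2), then (14) has a unique solution, $|v|\le1$, and*

$$\frac{|\dot A|}A+\sum_j|\dot\nu_j|\lesssim\frac1X+\sum_j\frac{\phi_j}{H_j}, \tag{15}$$

*where $\dot A$ is given by (4).*

*Proof.* Put $\delta_j=\dot p_1-\dot p_j$, so that $\dot z_1=\xi$ and $\dot z_j=\xi+\delta_j$. After multiplication by $\sigma_1^2$, the $j$th equation of (14) reads

$$\nu_j\cdot\xi+\sigma_1^2\sum_l\nu_j\cdot\Big(\frac{\nu_l}{\sigma_l}+\frac{Y_l}{H_l}(\xi+\delta_l)\Big)+\frac{\sigma_1^2}{H_j}\,x\cdot(\xi+\delta_j)=0 .$$

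Because $\sigma_1\le\sigma_l$,

$$\frac{\sigma_1^2}{\sigma_l}\le\sigma_1,\qquad\frac{\sigma_1^2Y_l}{H_l}\le\frac tR\le\eta,\qquad\frac{\sigma_1^2X}{H_l}\le\eta\sigma_1 .$$

Proposition 4 gives $Y_l|\delta_l|\lesssim Y_l\phi_l\le X$. The equation therefore has the form

$$(\nu_j+O(\eta))\cdot\xi=O(\sigma_1),$$

with a left side that does not involve the $\delta_l$.

Write $\xi=\xi_W+a\,x/X$ with $\xi_W\in W$. These $k-1$ equations give $|\xi_W|\lesssim\sigma_1+\eta|\xi|$. The last equation and $u_1\cdot x\ge2X/3$ give $|a|\le\frac32(\Gamma\sigma_1^2+|\xi_W|)$. For small $\eta$, the same estimates show that the homogeneous system has only the zero solution. So (14) has a unique solution, and

$$|\xi|\le K_0(\sigma_1+\Gamma\sigma_1^2),$$

where $K_0=K_0(n)$ does not depend on $\Gamma$.

Take $\Gamma=1+2K_0^2$ and $R_0\ge\Gamma$. Then $|\xi|\le2K_0\sigma_1$, and

$$|v|^2=1+\sigma_1^2-2V_1\Gamma\sigma_1^2+|\xi|^2$$

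lies between $1-O(\sigma_1^2)$ and $1$. Also $|\dot z_j|\le|\xi|+|\delta_j|\lesssim\phi_j$, which gives $|\dot\nu_j|\lesssim\phi_j/H_j$.

It remains to bound the terms of (4). Since $V_1d_1=\sigma_1^2r_1$, the term of pursuer 1 has absolute value $\Gamma(L_1/r_1)|C_1+z_1|$. By (5), this is $O(A/X)$.

For an active pursuer $j$, expanding $|v|^2=|V_ju_j+\dot z_j|^2$ gives

$$-2V_j\,u_j\cdot\dot z_j=V_j^2-|v|^2+|\dot z_j|^2=O(\phi_j^2).$$

On $F_j$ we have $|q+z_j|=V_j|q|$, so $|C_j+z_j|\lesssim X$. The term of pursuer $j$ is therefore at most a constant times

$$\frac A{w_j}\cdot\frac X{H_j}\cdot\phi_j^2=\frac{A\phi_j}{H_j}$$

in absolute value. ∎

### Capture Time Calculation

**Theorem 6 (Price of the Centroid Law).** *For each $n\ge2$ there are constants $a_n,K_n>0$ such that, for every $N$ and all speeds $1<V_1\le\dots\le V_N$,*

$$a_n\Lambda\ \le\ \sup_{\text{initial states}}\frac{T_A}{T^*}\ \le\ K_n\Lambda .$$

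*More precisely, there are an initial state and a play obeying the centroid law with the following properties.*

1. *Pursuer 1 alone, using the centroid law, would guarantee capture by time 1. In particular, $T^*\le1$ and the initial safe set lies within distance 1 of $e(0)$.*
2. *With the whole team present, the evader is still free at time $a_n\Lambda$.*
3. *At some time the safe set contains a point at distance at least $a_n\Lambda$ from $e(0)$.*

*Proof.* The upper bound is (7). For a lone pursuer $C_1=c_1$, so (2) is pure pursuit and captures by time $d_1/(V_1-1)$.

If $R<R_0$, take $d_1=V_1-1$ and place the other pursuers far enough away to stay inactive. Then $\rho(0)=1$, and straight flight lasts until time 1. This suffices because $\Lambda\le\sqrt2R_0$.

Now let $R\ge R_0$. Start from (8) and let the evader use (14).

**Existence of the play.** The spheres are distinct near a regular state. Hence activity is an open condition, and the centroids of active faces vary continuously. System (14) remains uniquely solvable nearby. Its solution is continuous in $(t,z)$ and affine in the pursuers' velocities.

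Allowing inactive pursuers all their velocities therefore gives an upper semicontinuous differential inclusion with nonempty compact convex values. Such an inclusion has local solutions, which extend as long as they stay in a compact subset of its domain (Filippov 1988, §7). The same applies to the Filippov regularization of a feedback rule for inactive pursuers, such as standing still. The estimates below hold for every solution, and (14) preserves $x\cdot\nu_j=0$.

**Regularity persists.** Consider an initial time interval, contained in $[0,\theta R]$, on which (9) holds and $|\log(A/A(0))|\le1$. On it $A\asymp A(0)\asymp1$. Put

$$s=t/R,\qquad y=X/R,\qquad\beta_j=\sigma_j+s/y .$$

Then $\phi_j=\sigma_j/\beta_j$. Proposition 4 and the definition of $R$ give $y^n\asymp\prod_j\beta_j$. We have $s/y\le1$ and $s/y\le\beta_2\le\beta_j\le2$, and the product has at most $n-1$ factors. Hence

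$$(s/y)^{n-1}\lesssim y^n\lesssim\beta_2 .$$

The left inequality bounds $y$ from below. The right one gives $\beta_2\ge s/y\gtrsim s\beta_2^{-1/n}$. Thus

$$y\gtrsim s^{(n-1)/(2n-1)},\qquad\beta_2\gtrsim s^{n/(n+1)}. \tag{16}$$

The right side of (15) equals $R^{-1}(1/y+\sum_j1/\beta_j)$, which is $O(R^{-1}s^{-n/(n+1)})$ by (16). Integrating in $t$ gives

$$\Big|\log\frac A{A(0)}\Big|+\sum_j|\nu_j-b_j|\lesssim\theta^{1/(n+1)}.$$

The remaining quantities in (9) satisfy

$$\frac{Rt}{X^2}=\frac s{y^2}\lesssim\theta^{1/(2n-1)},\qquad\Big(\frac XR\Big)^n\lesssim\beta_2\lesssim\frac1R+\theta^{1/2}.$$

Moreover $X\gtrsim1$, because $A\lesssim X^n$.

Choose $\theta<1$ small and then $R_0$ large. Each assumed upper bound then holds with a factor of two to spare, and $X$ stays away from zero. By continuity, the solution extends and remains regular until time $\theta R$. Throughout, $d_1\ge\sigma_1^2X>0$ and $d_j\ge H_j/2$, so there is no capture.

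**Rescaling.** In the state (8), $d_1/(V_1-1)=V_1+1\le3$. At time $t=\theta R$ the point $e(t)+x$ belongs to the safe set, and its distance from $e(0)$ is at least $X-t\ge t$. Dividing lengths and times by $V_1+1$ and using $R\ge\Lambda/\sqrt2$ proves all three claims. ∎

In the plane, the construction uses two pursuers, at right angles as seen from the evader, at distances $\sigma_1^2$ and $\sqrt{\sigma_2}$. Here $H_2=1/R$ and $X\gtrsim1$, so for large $R_0$ both stay active by Proposition 4. The safe set is always a lens bounded by two arcs, and the evader's strategy depends only on time and positions. The planar delay thus involves no switching and no convention about inactive pursuers.

## Perimeter-Based Control Strategy

The construction exploits the fact that a set of small volume can be long. A set of small mean width cannot be long, and descending the mean width removes the factor $\Lambda$.

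Let $\omega$ be uniformly distributed on the unit sphere, and let $q(\omega)$ be the unique maximizer of $q\cdot\omega$ over $S$. Define

$$\Phi=\mathbb E\,[q(\omega)\cdot\omega]\le\rho,\qquad\gamma_n=\mathbb E\,(\omega\cdot b_1)_+ .$$

Thus $\gamma_2=1/\pi$ and $\gamma_3=1/4$. In the plane, $2\pi\Phi$ is the perimeter of $S$.

The origin is interior to every ball, so there are Lagrange multipliers $\lambda_i(\omega)\ge0$ with

$$\omega=\sum_i\lambda_i(\omega)\,\mathbf n_i(q(\omega)),$$

where $\lambda_i(\omega)=0$ unless $q(\omega)\in\partial B_i$. Take the multipliers of least Euclidean norm. The *mean-width law* sends pursuer $i$ at full speed toward

$$G_i=\frac{\mathbb E\,[\lambda_i(\omega)\,q(\omega)]}{\mathbb E\,\lambda_i(\omega)}$$

whenever the denominator is positive. The other pursuers move arbitrarily.

In the plane this is a small change to the centroid law. Suppose the circles are distinct and no three meet at a corner of $S$. Let $q_l$ be the corners on circle $i$, with exterior angles $\vartheta_l$. Integrating the multiplier $\sin(\vartheta_l-\psi)/\sin\vartheta_l$ over $0\le\psi\le\vartheta_l$ gives $\tan(\vartheta_l/2)$, so

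$$G_i=\frac{(L_i/r_i)\,C_i+\sum_l\tan(\vartheta_l/2)\,q_l}{L_i/r_i+\sum_l\tan(\vartheta_l/2)} .$$

Sharp corners, such as the tips of a thin lens, now attract the pursuer.

This feedback can be discontinuous. We therefore implement it by sampling and holding, as in Clarke et al. (1997).

**Theorem 7 (Speed-Independent Ratio).** *Let $0<\chi<1$ and $D=(V_N+1)^3/(V_1-1)^2$. Suppose the pursuers repeatedly compute the mean-width headings and hold them for time $\tau=\chi\gamma_n\min_id_i/D$. From every initial state and against every evader, capture occurs by time*

$$\frac{T^*}{(1-\chi)\gamma_n}.$$

*This is $\pi T^*/(1-\chi)$ in the plane and $4T^*/(1-\chi)$ in three dimensions.*

*Proof.* At a sampling state $z$, let $\mu_i$ be the image of the measure $\lambda_i(\omega)\,d\omega$ under $q(\cdot)$, where $d\omega$ is the uniform probability measure. The barycenter of $\mu_i$ is $G_i$. For any state $z'$ and any point $q'$ of its safe set,

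$$q'\cdot\omega\le\sum_i\lambda_i(\omega)\,h_i(\mathbf n_i(q(\omega)),z_i').$$

Equality holds for $z'=z$ and $q'=q(\omega)$. Hence $\Phi(z')\le M(z')$ and $\Phi(z)=M(z)$.

Put $d=\min_id_i$. Since $h_i\ge d/(V_N+1)$ and $\Phi\le\rho\le d/(V_1-1)$, the total mass of the $\mu_i$ is at most $(V_N+1)/(V_1-1)$.

Over one interval, each $z_i$ with $\mu_i\ne0$ changes by $\Delta_i=\tau(\bar v-V_iu_i)$, where $\bar v$ is the evader's mean velocity. The inequality

$$|z_i+\Delta_i|\le d_i+\frac{z_i\cdot\Delta_i}{d_i}+\frac{|\Delta_i|^2}{2d_i}$$

shows that $\Phi$ changes by at most $\sum_ig_i\cdot\Delta_i+D\tau^2/d$.

For each unit vector $\omega'$ we have $\sum_i\lambda_i(\omega)(\mathbf n_i\cdot\omega')_+\ge(\omega\cdot\omega')_+$. Lemma 1 therefore gives $\sum_ig_i\cdot\Delta_i\le-\gamma_n\tau$. So $\Phi$ decreases by at least $(1-\chi)\gamma_n\tau$.

Since $\Phi(0)\le T^*$, the intervals have total length at most $T^*/((1-\chi)\gamma_n)$. Their lengths tend to zero, so $d\to0$. By continuity, capture occurs at the limit of the sampling times. ∎

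## Conclusion

For point capture by faster pursuers in free space, the centroid law is slower than optimal by a worst-case factor of order $\Lambda$. In the plane this factor is set by the second-slowest pursuer, and two pursuers already attain it. The same example shows that the law does not keep the evader within any speed-independent multiple of its initial safe set. Descending the mean width instead gives a ratio that is independent of the speeds and the team size.

These are worst-case statements, and the gap is large only when at least two pursuers have a small speed advantage. We have not optimized the constants in Theorem 6, and we do not know whether $\pi$ is the best constant for the perimeter law.

## Technical Appendix

### Proof of Lemma 1

Write $\hat z_i=z_i/d_i$. Differentiating $h_i$ gives

$$g_i=\sigma_i^{-2}\int(\mathbf n_i+V_i\hat z_i)\,d\mu_i .$$

On $\partial B_i$ we have $q+z_i=r_i(\mathbf n_i+V_i\hat z_i)$, and $\sigma_i^2r_i=V_id_i$. This proves the stated formula for $g_i$. It also shows that $u_i=g_i/|g_i|$ whenever $\mu_i\ne0$.

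The sum to be bounded is affine in $v$, so it is at most its value at some unit vector $\omega$. Fix $i$ and choose $\lambda>0$ with $|\omega+\lambda\hat z_i|=V_i$. The vector $\omega+\lambda\hat z_i$ is the parallel-pursuit response to $\omega$. From $\lambda^2+2\lambda\,\omega\cdot\hat z_i=\sigma_i^2$ we get

$$|\sigma_i^2\omega-\lambda\hat z_i|^2=\sigma_i^2\lambda^2+\lambda^2=V_i^2\lambda^2 .$$

For every unit vector $\mathbf n$, the positive number $\lambda(V_i+\mathbf n\cdot\hat z_i)$ is therefore at least $\sigma_i^2\,\mathbf n\cdot\omega$. Among vectors of length $V_i$, the vector $V_iu_i$ has the largest inner product with $g_i$. Hence

$$g_i\cdot(\omega-V_iu_i)\le-\lambda\,g_i\cdot\hat z_i\le-\int(\mathbf n_i\cdot\omega)_+\,d\mu_i .$$

Summing over $i$ completes the proof. ∎

### Proof of Lemma 2

The radial function of $S$ is the minimum of those of the balls, and each of these is smooth in $z_i\ne0$. So $A$ is locally Lipschitz along the play. Fix a time $t$ at which $A$ and all the $z_i$ are differentiable. Let $\mu_i$ be surface measure on $F_i$, counting coinciding balls once.

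Minkowski's first inequality (Schneider 2014, Theorem 7.2.1) states that, for convex bodies $S$ and $S'$,

$$\int_{\partial S}h_{S'}(\mathbf n)\ge n\operatorname{vol}(S)^{1-1/n}\operatorname{vol}(S')^{1/n},$$

with equality when $S'=S$. Here $h_{S'}$ is the support function of $S'$ and $\mathbf n$ is the outer normal of $S$.

Since $S(t')\subset B_i(t')$, the function

$$t'\mapsto M(z(t'))-nA(t)^{1-1/n}A(t')^{1/n}$$

is nonnegative. It vanishes at $t'=t$, so its derivative there is zero. By the formula for $g_i$, this is (4).

For a unit vector $\omega$, the integral $\int_{\partial S}(\mathbf n\cdot\omega)_+$ is the measure of the projection of $S$ onto $\omega^\perp$. It is at least $A/(2\rho)$, because chords of $S$ have length at most $2\rho$. Lemma 1 now gives the second claim. ∎

### Proof of Lemma 3

Choose $q^*\in S$ with $|q^*|=\rho$, and put $m=q^*/2$. Since $r_i^2-|c_i|^2=\varepsilon_ir_i^2$, the parallelogram law gives

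$$r_i^2-|m-c_i|^2\ge\frac{\varepsilon_ir_i^2}2+\frac{\rho^2}4 . \tag{17}$$

Dividing by $r_i+|m-c_i|\le2r_i$ yields

$$r_i-|m-c_i|\ge\frac{\varepsilon_ir_i}4+\frac{\rho^2}{8r_i}\ge\rho\sqrt{\varepsilon_i/8}. \tag{18}$$

**Volume.** Fix $2\le j\le n$ and let $\ell_j=\rho\sqrt{\varepsilon_j/8}$, with $\varepsilon_j=1$ if $j>N$. Let $E$ be the affine hull of the centers $c_i$ with $i<j$, and let $m'$ be the projection of $m$ onto $E$. Consider

$$\mathcal D=\{m'+y:\ y\perp E,\ \ |y|^2\le|m-m'|^2+\rho^2/4\}.$$

This ball has dimension at least $n-j+2$ and radius at least $\rho/2$, and it contains $m$. By Pythagoras' theorem and (17), it lies in every $B_i$ with $i<j$.

Shrink $\mathcal D$ toward $m$ until its diameter is $\ell_j$. By (18), the shrunken ball also lies in every $B_i$ with $i\ge j$. It therefore lies in $S$.

Start with the segment $[0,q^*]$. For $j=n,n-1,\dots,2$, choose a diameter of the $j$th shrunken ball that is orthogonal to the $n-j+1$ segments already chosen. The Minkowski average of these $n$ segments is a box contained in $S$. Hence

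$$A\ge n^{-n}\rho\prod_{j=2}^n\ell_j\gtrsim(\rho/\Lambda)^n .$$

**Faces.** The divergence theorem gives

$$nA=\sum_i\int_{F_i}(q-o)\cdot\mathbf n_i .$$

On $F_i$ the integrand is at least $r_i-|o-c_i|$, which proves the first inequality of (5). Taking $o=m$ and using $r_i-|m-c_i|\ge\rho^2/(8r_i)$ from (18) proves the second.

**Centroids.** The divergence theorem also gives $\sum_i\int_{F_i}(q-o)\,\mathbf n_i^\top=AI$. Substituting $\mathbf n_i=((q-o)-(c_i-o))/r_i$ yields

$$\sum_{i\text{ active}}\frac{L_i}{r_i}(C_i-o)(c_i-o)^\top=\sum_i\frac1{r_i}\int_{F_i}(q-o)(q-o)^\top-AI .$$

Since $|q-o|\le2\rho$, the second inequality of (5) bounds the norm of the right side by $32nA+A$. This is (6). ∎
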